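# How far do the gains from latent groups extend? Shortest confidence sets for averages of unit-specific coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

In a panel with $G$ latent groups and total information $n$, Nishi and Okui (2026) obtain disconnected confidence sets for one unit's coefficient that shrink at the pooled rate $n^{-1/2}$, even when the unit cannot be classified. We ask whether this gain survives when the target is an average over $k$ such units. In a Gaussian model, we characterize the minimax expected length over all confidence sets. With equal weights, its order is given by a lattice point count. The gain in rate ends at $k=n^{1/G}$ for almost all group coefficients, and at $k=n^{1/2}$ when the gaps between them are commensurable. With generic unequal weights, it ends when the conditional entropy of the memberships reaches $\frac12\log n$, so after only logarithmically many units. Well beyond these thresholds, an ordinary interval is asymptotically shortest among all sets, constant included. This interval is still shorter than the unit-by-unit interval.

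**Keywords**: Panel data, latent group structure, confidence set, average effect, minimax length

**JEL classifications**: C12, C23, C38

## 1 Introduction

Latent group models let a researcher learn about one unit from the data of many. Nishi and Okui (2026) show that this remains possible when the unit's own series is too noisy to reveal its group. Their minimum-type confidence set is a union of short intervals, one for each plausible group. Its length, meaning its Lebesgue measure, is of the same order as a pooled standard error.

Many decisions concern several units at once. One may want the mean effect of the minimum wage over the states of a region, or the mean weighted by employment. Averaging unit-by-unit regressions over $k$ noisy units gives an interval of length $k^{-1/2}$. It is natural to expect the group structure to improve greatly on this, as it does for $k=1$.

This paper determines when it does. Let $n$ denote the information in the whole panel, typically of order $NT$. We consider all confidence sets that cover the average under every assignment of the $k$ units to groups. Their minimax expected length behaves as follows.

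| Weights | Group coefficients | Minimax length | Gain in rate ends at |
|---|---|---|---|
| equal | commensurable gaps | $\min\{\sqrt{k/n},\ k^{-1/2}\}$ | $k=n^{1/2}$ |
| equal | almost all | $k^{o(1)}\min\{k^{(G-1)/2}n^{-1/2},\ k^{-1/2}\}$ | $k=n^{1/G}$ |
| generic | all | $\min\{e^{(1+o(1))\mathcal H}n^{-1/2},\ k^{-1/2}\}$ | $\mathcal H=\frac12\log n$ |

Here $\mathcal H$, which is of order $k$, is the largest conditional entropy of the memberships given the data. The first two rows follow from one formula that holds at every value of the coefficients. The procedure attaining that formula does not need to know which row applies.

We also find the exact asymptotic length well beyond the thresholds in the last two rows. It is attained by an interval centered at a linear combination of posterior membership probabilities. The same bound applies below the thresholds to any set with too few pieces. With equal weights, for example, and for almost all coefficients, a set with at most $k^{(G-1)/2-\eta}$ pieces asymptotically gains nothing over one interval, for any $\eta>0$.

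**Literature review.** The model belongs to the literature on grouped panels, including Bonhomme and Manresa (2015) and Su, Shi, and Phillips (2016). Dzemski and Okui (2021, 2024) study units whose memberships stay uncertain. The closest work is Nishi and Okui (2026), whose December 2026 revision proves the pooled rate for a single noisy unit. That paper gives no lower bound over procedures and does not treat averages. Our first two procedures, like theirs, take a union over a confidence set for a nuisance parameter (Berger and Boos 1994).

Unbiased estimators of group counts go back to Hannan and Robbins (1955), and minimax versions to Boes (1967). Zhang (2005, Theorem 2.3) shows that the minimum-variance unbiased unit-level statistic yields an efficient estimator of a sum of i.i.d. latent variables. The center of our interval is a minimax version of that estimator, and we claim no novelty for its form. A bound for regular estimators does not, however, limit the length of disconnected sets. Our results show when such sets beat it by an unbounded factor and when they cannot beat it at all. Multimodal uncertainty caused by discrete parameters is also familiar in satellite positioning (Teunissen 1999).

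The proofs borrow from several areas. Bounding length through the coverage of false values is due to Pratt (1961). Our characteristic function bounds follow Littlewood–Offord theory (Halász 1977; Rudelson and Vershynin 2008). The truncated second-moment argument for generic weights is the one behind soft covering and the leftover hash lemma (Wyner 1975; Impagliazzo, Levin, and Luby 1989). A related comparison of entropy with numerical precision governs random number partitioning (Borgs, Chayes, and Pittel 2001). We know of no earlier use of these tools for the present problem.

**Roadmap.** Section 2 sets up the model. Section 3 gives three procedures, and Section 4 states their coverage and optimality. Section 5 concludes. All proofs are in the appendix.

## 2 Settings and preliminaries

Consider
$$y_{it}=x_{it}'\theta_{g_i}+\varepsilon_{it},\qquad i\le N,\ t\le T,\qquad g_i\in\mathbb G=\{1,\dots,G\},$$
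where $G\ge2$ is fixed and the errors are independent $N(0,\sigma_i^2)$. The regressors are nonrandom and the $\sigma_i$ are known. The data of unit $i$ are summarized by the sufficient statistic
$$S_i=\sigma_i^{-2}\sum_t x_{it}y_{it}\sim N(Q_i\theta_{g_i},Q_i),\qquad Q_i=\sigma_i^{-2}\sum_t x_{it}x_{it}'.$$
Put $n=\|\sum_{i\le N}Q_i\|$, using the operator norm. All limits are taken as $n\to\infty$.

For a row vector $R$, let $a_g=R\theta_g$ be the coefficient of interest. Write $d=G-1$ and $\delta=(a_G-a_g)_{g\le d}$. The target is
$$\tau=\sum_{i=1}^k w_i\,a_{g_i},\qquad w_i>0,\quad \sum_{i=1}^k w_i=1 .$$
Units $1,\dots,k$ are the *target units*. Their memberships $\mathbf g\in\mathbb G^k$ are fixed, unknown and unrestricted. The others are *reference units*, which supply an estimator $\hat\theta$ of $\theta=(\theta_1,\dots,\theta_G)\in\Theta$. The memberships of the reference units are held fixed throughout, and our lower bounds hold even if they are known.

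Fix $\alpha\in(0,1)$. A confidence set $C$ is *valid* if $P_{\theta,\mathbf g}(\tau\in C)\ge1-\alpha$ for all $\theta\in\Theta$ and all $\mathbf g$. With $|C|$ denoting Lebesgue measure, define
$$L_J=L_J(\theta,w)=\inf_C\ \max_{\mathbf g}E_{\theta,\mathbf g}|C| ,$$
where the infimum is over valid unions of at most $J$ intervals. We write $L=L_\infty$ for the infimum over all valid sets.

### 2.1 The source of the gain

The following informal count explains the thresholds. The data locate $\tau$ within a window of width $k^{-1/2}$. Within that window, each plausible assignment determines $\tau$ up to an error of order $n^{-1/2}$. A disconnected set helps if the resulting small intervals fail to fill the window.

With equal weights, only the group counts matter. They have about $k^{d/2}$ plausible values, so the window can fill once $k^{G/2}$ exceeds $\sqrt n$. It fills later if many count vectors give the same average. With generic weights, distinct assignments give distinct averages, and the number of plausible assignments grows exponentially in $k$.

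### 2.2 Unit-level quantities

Fix a target unit and drop its index. Under group $g$, the density of $S$ with respect to $N(0,Q)$ is
$$f_g(S)=\exp(\theta_g'S-\theta_g'Q\theta_g/2).$$
Integrals without a differential are taken against $N(0,Q)$. We write $E_g$ and $\operatorname{Var}_g$ for moments under $f_g$, and $f=(f_g)_{g\in\mathbb G}$. For a probability vector $\pi$ with positive entries, let
$$f_\pi=\pi'f,\qquad q_\pi(g\mid S)=\frac{\pi_gf_g}{f_\pi},\qquad A(\pi)=\int\frac{ff'}{f_\pi},\qquad \chi_\pi=\frac{A(\pi)^{-1}f}{f_\pi},\qquad \psi_\pi=a'\chi_\pi .$$
Then $E_g\chi_\pi$ is the $g$th coordinate vector. Hence $\psi_\pi$ is *unbiased*: $E_g\psi_\pi=a_g$ for every $g$. Define
$$v(\pi)=\sum_g\pi_g\operatorname{Var}_g\psi_\pi=a'A(\pi)^{-1}a-\sum_g\pi_ga_g^2,\qquad H(\pi)=-\sum_g\pi_gE_g\log q_\pi(g\mid S).$$
Thus $H(\pi)$ is the conditional entropy of the membership given the unit's data.

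Let $v_i$ and $H_i$ be the suprema of these two functions over $\pi$ for unit $i$, and put
$$s^2=\sum_{i\le k}w_i^2v_i,\qquad \mathcal H=\sum_{i\le k}H_i .$$
Finally, let $\Delta_\gamma$ be the set of probability vectors whose entries are all at least $\gamma$.

## 3 Inference methods for averages

A hat means that a quantity is evaluated at $\hat\theta$. Choose positive $\alpha_1,\alpha_2$ with $\alpha_1+\alpha_2<\alpha$. Let $r_n$ be a radius such that $\max_g|\hat a_g-a_g|\le r_n$ with probability at least $1-\alpha_2$. Section 4.1 specifies one.

### 3.1 Confidence set based on group counts

Suppose the weights are equal. Let $\hat\chi_i$ be $\chi_\pi$ for unit $i$ at the uniform $\pi$. Put
$$B^2=\alpha_1^{-1}\max_{i,g}\operatorname{tr}\widehat{\operatorname{Var}}_g\hat\chi_i .$$
Let $\mathcal M$ consist of the nonnegative integer vectors $m\in\mathbb Z^G$ that sum to $k$ and satisfy $\|m-\sum_{i\le k}\hat\chi_i\|\le B\sqrt k$. Define
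$$C^{\rm CT}=\bigcup_{m\in\mathcal M}\big[m'\hat a/k-r_n,\ m'\hat a/k+r_n\big].$$
No unit is classified in this construction.

### 3.2 Confidence set based on likely assignments

Let $\hat q_i$ be $q_\pi$ for unit $i$ at a maximizer of $\hat H_i(\pi)$. At this maximizer, $-E_g\log q_\pi(g\mid S)$ does not depend on $g$ (Lemma 1). One cutoff therefore serves all assignments. Put
$$\tilde B^2=\alpha_1^{-1}\max_{i,g}\widehat{\operatorname{Var}}_g\log\hat q_i(g\mid S_i),\qquad
\mathcal A=\Big\{\mathbf g:-\sum_{i\le k}\log\hat q_i(g_i\mid S_i)\le\hat{\mathcal H}+\tilde B\sqrt k\Big\}.$$
Define
$$C^{\rm LA}=\bigcup_{\mathbf g\in\mathcal A}\Big[\sum_iw_i\hat a_{g_i}-r_n,\ \sum_iw_i\hat a_{g_i}+r_n\Big],$$
intersected with a fixed bounded interval that contains every possible value of $\tau$.

### 3.3 Confidence interval based on unbiased scores

Let $\gamma_n=\min\{1/(2G),(\|w\|_\infty/\|w\|)^{1/2}\}$, where $\|w\|$ is the Euclidean norm. Let $\hat\psi_i$ be $\psi_\pi$ for unit $i$ at a maximizer of $\hat v_i(\pi)$ over $\Delta_{\gamma_n}$. For a fixed $\alpha'<\alpha$, define
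$$C^{\rm US}=\Big[\sum_iw_i\hat\psi_i\pm z_{1-\alpha'/2}\,\tilde s\Big],\qquad \tilde s^2=\sum_iw_i^2\max_g\widehat{\operatorname{Var}}_g\hat\psi_i ,$$
where $z_u$ is the standard normal $u$-quantile. The strict inequalities for $\alpha'$ and $\alpha_1+\alpha_2$ serve only to turn limiting coverage into validity for large $n$.

## 4 Asymptotic analysis

### 4.1 Assumptions

**Assumption 1.** The set $\Theta$ is compact, and $a_1<\dots<a_G$ on it. The matrices $Q_1,\dots,Q_k$ lie in a fixed compact set $\mathcal Q$ of positive semidefinite matrices. For all $Q\in\mathcal Q$, $\theta\in\Theta$ and $g\ne h$, we have $Q(\theta_g-\theta_h)\neq0$. Finally, $k/n\to0$.

Boundedness of $Q_i$ means that the target units cannot be classified consistently. This is the case if $T$ is fixed, or if their error variances grow in proportion to $T$. Singular $Q_i$ are allowed, so unit-by-unit regression may be infeasible.

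**Assumption 2.** The estimator $\hat\theta\in\Theta$ uses only the reference units, and $\sup_{\theta\in\Theta}E\|\hat\theta-\theta\|^2\le K_0/n$ for a known constant $K_0$.

By Chebyshev's inequality, we may and do take $r_n=\|R\|\sqrt{K_0/(n\alpha_2)}$.

**Remark 1.** Assumption 2 is a uniform second-moment version of the usual pooled rate. It does not require any unit to be classifiable. Suppose the reference units have $Q_i$ bounded and bounded away from singularity, and their group shares $p_g$ are bounded away from zero. Then $n\asymp N$. Under normality, the moments $\sum_gp_ga_g^j$ for $j<2G$ and $\sum_gp_ga_g^j\theta_g$ for $j<G$ have unbiased estimators with variance $O(1/N)$. The map from $(p,\theta)$ to these moments is injective with injective derivative, by the usual Vandermonde argument (see Lindsay 1989). Its inverse is therefore Lipschitz on compact sets, and the minimum distance estimator satisfies Assumption 2.

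Both assumptions are maintained from now on. Lengths are evaluated at a fixed interior point $\theta$ of $\Theta$, and inequalities are asserted for all large $n$. Positive constants $c$ and $K$ may change from line to line. They may depend on $\theta$ and other fixed quantities, but not on $n$, $k$, $w$ or the confidence set. The notation $x\asymp y$ means $cy\le x\le Ky$.

**Proposition 1.** For all large $n$, the set $C^{\rm CT}$ is valid for equal weights, and $C^{\rm LA}$ is valid for all weights. If $\|w\|_\infty/\|w\|\to0$, then $C^{\rm US}$ is valid for all large $n$, and
$$\max_{\mathbf g}E_{\theta,\mathbf g}|C^{\rm US}|\le(1+o(1))\,2z_{1-\alpha'/2}\,s .$$

### 4.2 Asymptotics for equal weights

The relevant quantity is the number of small changes in the group counts that leave the average almost unchanged:
$$\nu=\#\big\{m\in\mathbb Z^{G-1}:\ \|m\|_\infty\le\sqrt k,\ \ |m'\delta|\le k/\sqrt n\big\}\ \ge1 .$$

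**Theorem 1.** If $w_i=1/k$, then
$$L\asymp\frac{k^{(G-1)/2}}{\nu\sqrt n},$$
and $C^{\rm CT}$ attains this order.

The theorem allows $k$ to be bounded. At $k=1$, it shows that the rate of Nishi and Okui (2026) cannot be improved.

**Corollary 1.** Let $w_i=1/k$ and $\bar L=\min\{k^{(G-1)/2}n^{-1/2},\,k^{-1/2}\}$.

(i) For every $\theta$, we have $L\le K\bar L$.

(ii) For Lebesgue-almost every $\theta$ and every $\eta>0$, we have $L\ge ck^{-\eta}\bar L$.

(iii) If all ratios $\delta_g/\delta_h$ are rational, then $L\asymp\min\{\sqrt{k/n},\,k^{-1/2}\}$.

With four groups, for example, the gain in rate typically ends at the fourth root of $n$. If the four coefficients are equally spaced, it lasts until the square root.

### 4.3 Asymptotics for generic weights

We call the weights *generic* if $w_i=\omega_i/\sum_{j\le k}\omega_j$, where the $\omega_i$ are i.i.d. with a fixed density supported on a compact subset of $(0,\infty)$. They are observed and independent of the data. Validity is required conditionally on the weights. The density may be arbitrarily concentrated, so this includes any fixed small perturbation of equal weights.

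**Theorem 2.** Suppose the weights are generic and $k\to\infty$. For every $\eta>0$, with probability at least $1-\eta$ over the weights,
$$c\min\big\{n^{-1/2}e^{(1-\eta)\mathcal H},\,k^{-1/2}\big\}\ \le\ L\ \le\ K\min\big\{n^{-1/2}e^{(1+\eta)\mathcal H},\,k^{-1/2}\big\}.$$
The two upper bounds are attained by $C^{\rm LA}$ and $C^{\rm US}$, respectively.

Lemma 1 shows that $\mathcal H\asymp k$. Hence $\sqrt kL\to0$ if $\limsup\mathcal H/\log n<1/2$. If $\liminf\mathcal H/\log n>1/2$, then $L$ is of exact order $k^{-1/2}$ in probability. For target units with a common $Q$, the threshold is $k=\log n/(2H_1)$.

### 4.4 Exact length beyond the thresholds

**Theorem 3.** Let $k\to\infty$ and $1\le J\le\infty$, where $J$ may depend on $n$. Then
$$\frac{L_J}{2z_{1-\alpha/2}\,s}\to1$$
in each of the following cases.

(i) $J$ is fixed and finite, and $\|w\|_\infty/\|w\|\to0$.

(ii) The weights are equal, $\theta$ lies outside a fixed Lebesgue null set, and, for some $\eta>0$, either $k\ge n^{1/G+\eta}$ or $J\le k^{(G-1)/2-\eta}$.

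(iii) The weights are generic and $\log\min\{n,J\}=o(k)$. Here the convergence is in probability over the weights.

By Proposition 1, $C^{\rm US}$ attains this bound as $\alpha'\uparrow\alpha$. Taking $J=\infty$ in (ii) and (iii) shows that disconnected sets eventually give no first-order gain. The exponent for $J$ in (ii) is sharp, because $C^{\rm CT}$ has $O(k^{(G-1)/2})$ pieces.

**Remark 2.** The group structure still helps beyond the thresholds. If $Q_i$ is invertible, Lemma 1 gives $v_i<RQ_i^{-1}R'$, and the right side is the unit-by-unit variance.

For $G=2$, put $D_i^2=(\theta_1-\theta_2)'Q_i(\theta_1-\theta_2)$ and $t_i=\int2f_1f_2/(f_1+f_2)$. Then $t_i\le\int\sqrt{f_1f_2}=e^{-D_i^2/8}$. By concavity and symmetry, $v_i(\pi)$ is largest at the uniform $\pi$, which gives
$$v_i=\frac{\delta_1^2}{4}\,\frac{t_i}{1-t_i}\le\frac{\delta_1^2}{4(e^{D_i^2/8}-1)} .$$
The remaining constant-factor gain thus grows exponentially in $D_i^2$.

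## 5 Conclusion

Disconnected confidence sets deliver the pooled rate for one unclassifiable unit, but their advantage erodes quickly under averaging. It typically lasts for $n^{1/G}$ units with equal weights, and for a number of order $\log n$ with generic weights. For substantially larger collections, a single interval based on unbiased scores is asymptotically optimal.

The results assume normal errors, known variances, and a fixed number of distinct group coefficients. The lower bounds carry over to any larger model that contains this one, but the procedures would need modification. We have not determined the exact constants below the thresholds or in the transition windows, which include $k\asymp\log n$ for generic weights. Finite-sample performance is not examined here.

## Appendix

### A Auxiliary results

**Lemma 1.** The following hold uniformly over $(\theta,Q)\in\Theta\times\mathcal Q$ and $0<\gamma<1/G$. Write $v=\sup_\pi v(\pi)$ and $H=\sup_\pi H(\pi)$.

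(a) For $\pi\in\Delta_\gamma$ and all $g,h,l\in\mathbb G$,
$$\|\chi_\pi\|\le K/\gamma,\qquad \operatorname{Var}_g\psi_\pi\ge c,\qquad E_l[q_\pi(g\mid S)q_\pi(h\mid S)]\ge c\gamma^2 .$$

(b) If $\pi$ maximizes $v(\cdot)$ on $\Delta_\gamma$, then
$$v(\pi)\le v\le\max_g\operatorname{Var}_g\psi_\pi\le v(\pi)/(1-G\gamma).$$
The function $v$ is continuous in $(\theta,Q)$, and $c\le v\le K$. If $Q$ is invertible, then $v<RQ^{-1}R'$.

(c) The supremum $H$ is attained. Any maximizer $\pi$ satisfies, for every $g$,
$$\pi_g\ge c,\qquad -E_g\log q_\pi(g\mid S)=H,\qquad \operatorname{Var}_g\log q_\pi(g\mid S)\le K .$$
The function $H$ is continuous in $(\theta,Q)$, and $c\le H\le\log G$.

**Proof.** Under $N(0,Q)$, write $S=Q^{1/2}Z$ with $Z$ standard normal. The $f_g$ are exponentials in $Z$ with distinct exponents $Q^{1/2}\theta_g$, so they are linearly independent. By dominated convergence, the integrals below are continuous in $(\pi,\theta,Q)$, and $v(\cdot)$ and $H(\cdot)$ are differentiable at positive $\pi$. Uniform bounds follow from compactness.

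(a) Let $\bar\pi$ be uniform. Since $f_\pi\le Gf_{\bar\pi}$, we have $A(\pi)\succeq A(\bar\pi)/G\succeq cI$. Together with $f_g/f_\pi\le1/\gamma$, this bounds $\chi_\pi$. The second bound follows from
$$(a_h-a_g)^2=\operatorname{Cov}_g(\psi_\pi,f_h/f_g)^2\le\operatorname{Var}_g(\psi_\pi)\operatorname{Var}_g(f_h/f_g).$$
The third follows from $q_\pi\ge\gamma q_{\bar\pi}$.

(b) The function $\psi_\pi$ lies in the span of the $f_g/f_\pi$. By orthogonal projection, it minimizes $\int\psi^2f_\pi$ among unbiased $\psi$. Consequently, for every unbiased $\psi$ and every $\pi'$,
$$v(\pi')\le\sum_g\pi'_g\operatorname{Var}_g\psi. \tag{1}$$
In particular, $v\le\max_g\operatorname{Var}_g\psi$.

For $\psi=\psi_\pi$, equality holds in (1) at $\pi'=\pi$. The gradient of $v(\cdot)$ along the simplex at $\pi$ is therefore $(\operatorname{Var}_g\psi_\pi)_g$. At a maximizer on $\Delta_\gamma$, it follows that $\sum_g\pi'_g\operatorname{Var}_g\psi_\pi\le v(\pi)$ for all $\pi'\in\Delta_\gamma$. Taking $\pi'_g=1-d\gamma$ proves the chain of inequalities.

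The chain shows that $v$ is bounded and is the uniform limit, as $\gamma\to0$, of the continuous functions $\max_{\Delta_\gamma}v(\cdot)$. Part (a) gives $v\ge c$.

If $Q$ is invertible, let $\psi_0=RQ^{-1}S$. The $2G$ integrable functions $f_g$ and $\psi_0f_g$ are linearly independent. So there is a bounded $\xi$ with $E_g\xi=0$ and $E_g\xi\psi_0=1$ for all $g$. Then $\psi_0-t\xi$ is unbiased, with variance $RQ^{-1}R'-2t+O(t^2)$ under each $g$. Apply (1) with small $t>0$.

(c) Put $h_g(\pi)=-E_g\log q_\pi(g\mid S)$. Gibbs' inequality gives $H(\pi')\le\sum_g\pi'_gh_g(\pi)$, with equality at $\pi'=\pi$. Thus $(h_g(\pi))_g$ is the gradient along the simplex. Moreover,
$$|\log q_\pi(g\mid S)-\log\pi_g|\le\max_h|\log(f_h/f_g)|,$$
and the right side has a bounded second moment. This gives the variance bound and $|h_g(\pi)+\log\pi_g|\le K$.

At a maximizer on $\Delta_\gamma$, the first-order conditions say that $h_g(\pi)$ is largest at every coordinate with $\pi_g>\gamma$. Some such coordinate has $\pi_g\ge1/G$. Hence all $h_g(\pi)\le\log G+K$, and so all $\pi_g\ge c$, with $c$ independent of $\gamma$.

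For $\gamma<c$ the constraints are slack, so all $h_g(\pi)$ equal $H(\pi)$. Gibbs' inequality then shows that $\pi$ is a global maximizer. Continuity of $H$ follows, and $0<H(\bar\pi)\le H\le\log G$. ∎

For the lower bounds, we put a prior on $\mathbf g$ and keep $\theta$ fixed. Then $P$ and $E$ refer to the joint law, and $E|C|\le\max_{\mathbf g}E_{\theta,\mathbf g}|C|$. The posterior of $\mathbf g$ depends on the data only through $S_1,\dots,S_k$. Put
$$\epsilon=\max\{n^{-1/2},\ \|w\|/J\}.$$

**Lemma 2.** Fix $\kappa\in(0,1)$, and let $\zeta\sim N(0,\kappa^2\epsilon^2)$ be independent of $\mathbf g$ and the data. Let $C$ be a valid set admitted in the definition of $L_J$. There is a data-dependent set $C^+$, equal to $C$ if $J=\infty$, such that $|C^+|\le|C|+2\sqrt\kappa\|w\|$ and
$$P(\tau+\zeta\in C^+)\ge1-\alpha-K_1\kappa-o(1).$$
Here $K_1=1+1/\|R\|$, and the $o(1)$ term does not depend on $C$, $w$ or the prior.

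**Proof.** If $\epsilon=\|w\|/J$, let $C^+$ be the closed $\sqrt\kappa\,\epsilon$-neighborhood of $C$. This adds at most $2J\sqrt\kappa\,\epsilon$ to the length, and $P(|\zeta|>\sqrt\kappa\,\epsilon)\le\kappa$.

Otherwise $\epsilon=n^{-1/2}$, and we take $C^+=C$. Let $\theta^\zeta$ be obtained by adding $\zeta R'/\|R\|^2$ to every $\theta_g$. This moves the target to $\tau+\zeta$. Also $\theta^\zeta\in\Theta$ with probability tending to one.

The Kullback–Leibler divergence between the laws of the whole panel under $(\theta^\zeta,\mathbf g)$ and $(\theta,\mathbf g)$ is at most $n\zeta^2/(2\|R\|^2)$. By Pinsker's inequality, their total variation distance is at most $\sqrt n|\zeta|/(2\|R\|)$. Apply validity at $(\theta^\zeta,\mathbf g)$, and average over $\zeta$ and $\mathbf g$. ∎

**Lemma 3.** Suppose the $g_i$ are independent with laws in $\Delta_\gamma$. The posterior characteristic function $\varphi$ of $\tau$ satisfies
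$$E|\varphi(t)|\le e^{-c\gamma^2\Psi(t)},\qquad \Psi(t)=\sum_{i\le k}\sum_{g\le d}\{1-\cos(tw_i\delta_g)\}.$$
For generic weights, let $\Omega=\sum_i\omega_i$, and let $E_\omega$ denote expectation over the weights. For each $c>0$ there is $c'>0$ such that
$$E_\omega\, e^{-c\Psi(\Omega u)}\le e^{-c'k\min\{u^2,1\}} .\tag{2}$$

**Proof.** We have $\varphi=\prod_i\varphi_i$ with independent factors. Writing $q_i$ for the posterior law of $g_i$,
$$1-|\varphi_i(t)|\ \ge\ \tfrac12\big(1-|\varphi_i(t)|^2\big)=\tfrac12\sum_{g,h}q_i(g)q_i(h)\{1-\cos(tw_i(a_g-a_h))\}.$$
Take expectations and use Lemma 1(a).

For (2), a Taylor expansion near zero, the existence of a density, and the Riemann–Lebesgue lemma give
$$E_\omega\{1-\cos(u\omega_i\delta_1)\}\ge c''\min\{u^2,1\}.$$
Now use independence and the bound $e^{-cx}\le1-\frac12(1-e^{-2c})x$ on $[0,2]$. ∎

### B Proofs of the theoretical results

**Proof of Proposition 1.** Condition on the reference units. The laws of $(S_1,\dots,S_k)$ under $(\theta,\mathbf g)$ and $(\hat\theta,\mathbf g)$ differ by at most $K\sqrt k\|\hat\theta-\theta\|$ in total variation. The expectation of this bound is $O(\sqrt{k/n})=o(1)$, uniformly in $\theta$ and $\mathbf g$. We may therefore compute probabilities for the target units under $(\hat\theta,\mathbf g)$.

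Under that law, $\sum_i\hat\chi_i$ has the true count vector as its mean. By Lemma 1(c), $-\sum_i\log\hat q_i(g_i\mid S_i)$ has mean $\hat{\mathcal H}$. Chebyshev's inequality shows that $\mathcal M$ contains the true counts, and that $\mathcal A$ contains $\mathbf g$, each with probability at least $1-\alpha_1$. Moreover,
$$\Big|\sum_iw_i\hat a_{g_i}-\tau\Big|\le\max_g|\hat a_g-a_g|.$$
Both sets thus have coverage at least $1-\alpha_1-\alpha_2-o(1)$.

For $C^{\rm US}$, the variables $w_i(\hat\psi_i-\hat a_{g_i})$ are independent, centered, and bounded by $K\|w\|_\infty/\gamma_n=o(\|w\|)$. The variance of their sum lies between $c\|w\|^2$ and $\tilde s^2$. The Berry–Esseen theorem therefore applies uniformly. The error $\sum_iw_i\hat a_{g_i}-\tau$ is $O_p(n^{-1/2})=o_p(\|w\|)$, because $\|w\|\ge k^{-1/2}$. So coverage is at least $1-\alpha'-o(1)$.

Finally, $\tilde s^2\le(1-G\gamma_n)^{-1}\sum_iw_i^2\hat v_i$. The function $v$ is uniformly continuous and lies in $[c,K]$, so $E\tilde s\le(1+o(1))s$. ∎

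**Proof of Theorem 1.** Put $\ell=k/\sqrt n$.

*Upper bound.* By Lemma 1(a), $B\le K$. Two elements of $\mathcal M$ thus differ by a zero-sum integer vector of norm at most $K\sqrt k$. Hence $kC^{\rm CT}$ lies in a translate of $F+[-\ell',\ell']$, where
$$F=\{m'\delta:m\in\mathbb Z^d,\ \|m\|_\infty\le K\sqrt k\},\qquad \ell'=kr_n+K\sqrt k\|\hat\theta-\theta\| .$$
We have $E\ell'\le K\ell$ and
$$|F+[-\ell',\ell']|\le(1+\ell'/\ell)\,|F+[-\ell,\ell]| .$$

Suppose $|x-m'\delta|\le\ell$ for some $m$ in the box defining $F$. Adding to $m$ the vectors counted by $\nu$ produces $\nu$ distinct vectors $\tilde m$ with $\|\tilde m\|_\infty\le(K+1)\sqrt k$ and $|x-\tilde m'\delta|\le2\ell$. Integrating over $x$ gives
$$\nu\,|F+[-\ell,\ell]|\le Kk^{d/2}\ell .$$
Therefore $E|C^{\rm CT}|\le Kk^{d/2}/(\nu\sqrt n)$ for every $\mathbf g$.

*Lower bound.* Let the $g_i$ be independent and uniform. Apply Lemma 2 with $J=\infty$ and $K_1\kappa=(1-\alpha)/2$. Let $p$ be the posterior density of $k(\tau+\zeta)$. Fourier inversion, Lemma 3 and $e^{-x}\le1/(1+x)$ give
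$$E\|p\|_\infty\le\frac1{2\pi}\int\prod_{g\le d}\frac1{1+ck(1-\cos u\delta_g)}\;e^{-\kappa^2\ell^2u^2/2}\,du .$$

Choose $\varrho\in(0,1)$ with $2\varrho/(1-\varrho)^2=ck$, so that $1-\varrho\asymp k^{-1/2}$. Then
$$\frac1{1+ck(1-\cos x)}=\frac{1-\varrho}{1+\varrho}\sum_{j\in\mathbb Z}\varrho^{|j|}e^{\mathrm ijx}.$$
Integrating term by term yields
$$E\|p\|_\infty\le\frac K{k^{d/2}\ell}\sum_{m\in\mathbb Z^d}\exp\Big(-\frac{c\|m\|_1}{\sqrt k}-\frac{(m'\delta)^2}{2\kappa^2\ell^2}\Big).$$

Partition $\mathbb Z^d$ into cells according to the integer parts of $m_1/\sqrt k,\dots,m_d/\sqrt k$ and $m'\delta/\ell$. Two points of one cell differ by a vector counted by $\nu$, so each cell has at most $\nu$ points. The largest summands of the cells decay geometrically in the cell index, and so have a bounded sum. Thus
$$E\|p\|_\infty\le P_0:=K\nu/(k^{d/2}\ell).$$
For any $x>0$, Lemma 2 and Markov's inequality give
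$$\frac{1-\alpha}2-o(1)\le P(\tau+\zeta\in C)\le\frac1x+xP_0\,k\,E|C| .$$
Taking $x=4/(1-\alpha)$ gives $E|C|\ge ck^{d/2}/(\nu\sqrt n)$. ∎

**Proof of Corollary 1.** Keep $\ell=k/\sqrt n$, and note that $\ell\le\sqrt k$.

(i) The box $\{0,\dots,\lfloor\sqrt k\rfloor\}^d$ has at least $k^{d/2}$ points. Their values $m'\delta$ can be covered by $K\sqrt k/\ell$ intervals of length $\ell$. Taking differences within the fullest interval gives
$$\nu\ge ck^{(d-1)/2}\ell=ck^{G/2}/\sqrt n .$$
Combine this with $\nu\ge1$ and Theorem 1.

(ii) For $m\ne0$, the $\delta$ in a bounded set that satisfy $|m'\delta|\le\|m\|_\infty^{1-d-2\eta}$ have measure at most $K\|m\|_\infty^{-d-2\eta}$. This is summable over $m$. By the Borel–Cantelli lemma, almost every $\delta$ satisfies $|m'\delta|\ge c\|m\|_\infty^{1-d-2\eta}$ for all $m\ne0$.

For such $\delta$, the values $m'\delta$ with $\|m\|_\infty\le\sqrt k$ are at least $ck^{(1-d)/2-\eta}$ apart. Hence $\nu\le1+Kk^{G/2+\eta}/\sqrt n$. It suffices to consider rational $\eta$. Since $\theta\mapsto\delta$ is a linear surjection, the exceptional $\theta$ form a null set.

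(iii) Fixing all but one coordinate of $m$ gives $\nu\le Kk^{(d-1)/2}(1+\ell)$. With rational ratios, $m'\delta$ takes at most $K\sqrt k$ values on the box in (i), so $\nu\ge ck^{(d-1)/2}$. Together with (i), this gives $\nu\asymp k^{(d-1)/2}(1+\ell)$. ∎

**Proof of Theorem 2.** *Upper bound.* Proposition 1 gives the bound $Kk^{-1/2}$.

The products $\prod_i\hat q_i(g_i\mid S_i)$ sum to one over $\mathbf g$, so $\#\mathcal A\le\exp(\hat{\mathcal H}+\tilde B\sqrt k)$. Lemma 1(c) gives $\tilde B\le K$ and $\mathcal H\ge ck$. It also gives $\hat{\mathcal H}=\mathcal H+o(k)$ on the event $\|\hat\theta-\theta\|\le n^{-1/4}$. The complement of this event has probability at most $K_0n^{-1/2}$, and $|C^{\rm LA}|$ is bounded. Hence $E|C^{\rm LA}|\le Kn^{-1/2}e^{(1+\eta)\mathcal H}$.

*Lower bound.* Draw the $g_i$ independently from maximizers of $H_i(\cdot)$. Let $q(\mathbf g)$ be the posterior probability of $\mathbf g$, and truncate it:
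$$\tilde q(\mathbf g)=q(\mathbf g)\,1\{q(\mathbf g)\le e^{-(1-\eta/2)\mathcal H}\},\qquad D=1-\sum_{\mathbf g}\tilde q(\mathbf g).$$
These quantities do not depend on the weights. The variable $-\log q(\mathbf g)$ has mean $\mathcal H\ge ck$ and variance at most $Kk$. Chebyshev's inequality gives $ED\le K/k$.

Take $\zeta$ as in the proof of Theorem 1. Let $\tilde p$ be the subprobability density of $\Omega(\tau+\zeta)$ when $\mathbf g$ has mass function $\tilde q$. Lemma 2 and two applications of the Cauchy–Schwarz inequality give
$$\frac{1-\alpha}2-o(1)\le ED+\big(E\|\tilde p\|_2^2\big)^{1/2}\big(\Omega\,E|C|\big)^{1/2}.\tag{3}$$
Put $\tilde\varphi(u)=\sum_{\mathbf g}\tilde q(\mathbf g)\exp(\mathrm iu\sum_i\omega_ia_{g_i})$. Since $\Omega\asymp k$, Plancherel's theorem gives
$$\|\tilde p\|_2^2\le\int|\tilde\varphi(u)|^2e^{-cu^2k^2/n}\,du .$$

Let $\phi$ be the characteristic function of $\omega_1$. Choose a constant $\varrho>0$ with $(1+d\varrho)^k\le e^{\eta\mathcal H/2}$. By the Riemann–Lebesgue lemma, there is a constant $u_1$ such that $|\phi(u(a_g-a_h))|\le\varrho$ whenever $|u|\ge u_1$ and $g\ne h$. For such $u$,
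$$E_\omega|\tilde\varphi(u)|^2=\sum_{\mathbf g,\mathbf g'}\tilde q(\mathbf g)\tilde q(\mathbf g')\prod_i\phi\big(u(a_{g_i}-a_{g_i'})\big)\le(1+d\varrho)^k\max_{\mathbf g'}\tilde q(\mathbf g')\le e^{-(1-\eta)\mathcal H}.$$

For $|u|<u_1$, use $|\tilde\varphi(u)|^2\le|\tilde\varphi(u)|\le|\varphi(\Omega u)|+D$. By Lemma 3, this range contributes at most $Kk^{-1/2}$ in expectation. Therefore
$$E_\omega E\|\tilde p\|_2^2\le K\big(k^{-1/2}+k^{-1}\sqrt n\,e^{-(1-\eta)\mathcal H}\big).$$
By Markov's inequality, $E\|\tilde p\|_2^2$ is at most $1/\eta$ times this bound for a set of weights of probability at least $1-\eta$. For those weights, (3) shows that every valid $C$ satisfies
$$E|C|\ge c\big(\sqrt k+\sqrt n\,e^{-(1-\eta)\mathcal H}\big)^{-1}.\qquad∎$$

**Proof of Theorem 3.** In all three cases $\|w\|_\infty/\|w\|\to0$. Proposition 1 gives the upper bound on letting $\alpha'\uparrow\alpha$.

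For the lower bound, put $t_0=1/(\delta_1\|w\|_\infty)$. Since $\delta_1$ is the largest gap, $\Psi(t)\ge c\|w\|^2t^2$ for $|t|\le t_0$. Steps 1–4 prove the lower bound under the condition
$$\|w\|\int_{|t|>t_0}e^{-c\Psi(t)-c\epsilon^2t^2}\,dt\to0\quad\text{for every }c>0. \tag{4}$$
Step 5 verifies (4).

*Step 1: the prior.* Fix small $\kappa,\gamma>0$ and large $\Lambda$. Let $\pi_i$ maximize $v_i(\cdot)$ on $\Delta_\gamma$, and let $\psi_i$ be the corresponding unbiased statistic. Put
$$\bar s^2=\sum_iw_i^2v_i(\pi_i)\ge(1-G\gamma)s^2,\qquad\lambda_i=w_i/\bar s .$$
Then $\max_i\lambda_i\to0$ and $\sum_i\lambda_i^2\asymp1$.

Let $E^0$ denote expectation when $g_i\sim\pi_i$. Define
$$\mu_i=E^0[a_{g_i}\mid S_i],\qquad \xi_i=\psi_i-\mu_i,\qquad b_i=E^0\xi_i^2,\qquad \rho_i=E^0(a_{g_i}-\mu_i)^2 .$$
Orthogonality gives $v_i(\pi_i)=E^0(\psi_i-a_{g_i})^2=b_i+\rho_i$. So $b=\sum_i\lambda_i^2b_i$ and $\rho=\sum_i\lambda_i^2\rho_i$ satisfy $b+\rho=1$. Lemma 1(a) gives $\rho\ge c$.

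Let $u_i=A_i(\pi_i)^{-1}a-(\pi_{ig}a_g)_g$. This vector is bounded. Using the densities of unit $i$, it satisfies
$$\xi_i=u_i'f/f_{\pi_i},\qquad \sum_gu_{ig}=E^0\xi_i=0,\qquad a'u_i=v_i(\pi_i).$$

Draw $h\sim N(0,\Lambda^2)$. Given $h$, draw the $g_i$ independently from $\pi_i+h\lambda_iu_i$. If any of these vectors lies outside $\Delta_{\gamma/2}$, use the $\pi_i$ instead; this happens only for $|h|$ above a bound that tends to infinity. For the other $h$, the density of $S_i$ is $(1+h\lambda_i\xi_i)f_{\pi_i}$.

*Step 2: the posterior of $\tau$ given $h$.* Fix $h$, and put $\beta_i=\sum_ga_gu_{ig}f_g/f_{\pi_i}$. The posterior mean of $a_{g_i}$ is
$$\frac{\mu_i+h\lambda_i\beta_i}{1+h\lambda_i\xi_i}=\mu_i+h\lambda_i(\beta_i-\mu_i\xi_i)+O(\lambda_i^2).$$
Here $E^0\beta_i=a'u_i=b_i+\rho_i$. By unbiasedness, $E^0\mu_i\psi_i=E^0a_{g_i}\psi_i=E^0a_{g_i}^2$, so $E^0\mu_i\xi_i=\rho_i$. Hence
$$E^0(\beta_i-\mu_i\xi_i)=b_i .$$

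All these variables are bounded. Their expectations, and the posterior variance of $a_{g_i}$, change by $O(\lambda_i)$ under the tilt. Put $M=\sum_i\lambda_i\mu_i$. Chebyshev's inequality shows that the posterior mean and variance of $\tau/\bar s$ are $M+hb+o_p(1)$ and $\rho+o_p(1)$. It also shows that $\sum_i\lambda_i^2\xi_i^2=b+o_p(1)$.

Take $\zeta$ from Lemma 2, and let $e^2=\operatorname{Var}(\zeta/\bar s)$, which is bounded. Let $\varphi_h$ be the posterior characteristic function of $(\tau+\zeta)/\bar s$ given $h$. Since $\sum_i\lambda_i^3\to0$, a Taylor expansion gives, for each fixed $t$,
$$\varphi_h(t)-\exp\{\mathrm it(M+hb)-(\rho+e^2)t^2/2\}=o_p(1).$$
By Lemma 3, $E|\varphi_h(t)|\le e^{-ct^2}$ for $|t|\le\bar st_0$. By (4), its integral over $|t|>\bar st_0$ tends to zero. The displayed difference therefore tends to zero in expected $L^1(dt)$ norm.

By Fourier inversion, the posterior density is uniformly within $o_p(1)$ of the $N(M+hb,\rho+e^2)$ density. The variance of this normal law is bounded, so the approximation also holds in total variation. By bounded convergence, it continues to hold when $h$ is random.

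*Step 3: the posterior of $h$.* Put $X=\sum_i\lambda_i\xi_i$, which is $O_p(1)$. Write the likelihood ratio of $h$ against $0$ as
$$\exp\{hX-h^2b/2+\mathcal R(h)\}.$$
Expanding $\sum_i\log(1+h\lambda_i\xi_i)$ shows that $\mathcal R\to0$ in probability, uniformly on compact sets.

Let $p$ be the posterior density of $h$. Let $\bar p$ be the normal density with mean $X/(b+\Lambda^{-2})$ and variance $1/(b+\Lambda^{-2})$. Then
$$\bar p(h)/p(h)=\int e^{\mathcal R(h')-\mathcal R(h)}\,\bar p(h')\,dh' .$$
As in van der Vaart (1998, proof of Theorem 10.1), Jensen's inequality bounds the total variation distance by
$$\int\Big(1-\frac{\bar p}{p}\Big)_+p\,dh\le\iint\big(1-e^{\mathcal R(h')-\mathcal R(h)}\big)_+\,p(h)\,\bar p(h')\,dh\,dh' .$$
Under the joint law, $h\sim p$ has marginal distribution $N(0,\Lambda^2)$, and $h'\sim\bar p$ is $O_p(1)$. The expectation of the right side thus tends to zero.

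*Step 4: the length bound.* By Steps 2 and 3, the posterior law of $(\tau+\zeta)/\bar s$ is within $o_p(1)$, in total variation, of a normal law with variance
$$\rho+e^2+\frac{b^2}{b+\Lambda^{-2}}\ \ge\ 1-\Lambda^{-2}=:V .$$
Under such a law, a set of measure $x$ has probability at most $2\Phi(x/(2\sqrt V))-1$, where $\Phi$ is the standard normal distribution function. This bound is concave in $x\ge0$. Lemma 2 and Jensen's inequality give
$$1-\alpha-K_1\kappa-o(1)\le2\Phi\Big(\frac{E|C|+2\sqrt\kappa\|w\|}{2\bar s\sqrt V}\Big)-1,$$
uniformly over $C$. Recall that $s\asymp\|w\|$. Let $n\to\infty$, and then let $\kappa,\gamma\to0$ and $\Lambda\to\infty$. This gives $\liminf L_J/s\ge2z_{1-\alpha/2}$.

*Step 5: verification of (4).*

In case (i), $\epsilon\ge\|w\|/J$ and $\epsilon t_0\to\infty$. The left side of (4) is at most $J\int_{|u|>\epsilon t_0}e^{-cu^2}du$, which tends to zero.

In case (ii), either condition implies $\epsilon\ge k^{-G/2+\eta'}$ for some rational $\eta'>0$. Take an integer $U\ge\delta_1$, let $2^j\le k<2^{j+1}$, and substitute $t=ku$. For some rational $c'>0$, the left side of (4) is at most $\sqrt2\,I_j(\delta)$, where
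$$I_j(\delta)=2^{j/2}\int_{|u|>1/U}\exp\Big\{-c'2^j\sum_{g\le d}(1-\cos u\delta_g)-c'2^{j(2-G+2\eta')}u^2\Big\}du .$$
Uniformly in $|u|>1/U$, integrating period by period gives
$$\int_0^U e^{-c'2^j(1-\cos ux)}\,dx\le K2^{-j/2}.$$
By Fubini's theorem,
$$\int_{[0,U]^d}I_j(\delta)\,d\delta\le K\,2^{j/2}\,2^{-jd/2}\,2^{-j(1-G/2+\eta')}=K2^{-j\eta'} .$$
This is summable in $j$, so $I_j(\delta)\to0$ for almost every $\delta\in[0,U]^d$. The union of the exceptional sets over the countably many triples $(U,c',\eta')$ is null.

In case (iii), substitute $t=\Omega u$. The range of integration is then contained in $\{|u|>u_0\}$ for a constant $u_0>0$. We have $\Omega\|w\|\le K\sqrt k$ and
$$\Omega\epsilon\ge c\sqrt k/\min\{\sqrt n,J\}.$$
By (2), the expectation over the weights of the left side of (4) is at most $Ke^{-c'k}\min\{\sqrt n,J\}$, which tends to zero. So (4) holds in probability for each $c$. Every subsequence then has a further subsequence along which (4) holds almost surely for all rational $c$, and hence for all $c$. Steps 1–4 apply along it, which gives convergence in probability. ∎

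## References

Berger, R. L., and D. D. Boos (1994). P values maximized over a confidence set for the nuisance parameter. *Journal of the American Statistical Association* 89, 1012–1016.

Boes, D. C. (1967). Minimax unbiased estimator of mixing distribution for finite mixtures. *Sankhyā A* 29, 417–420.

Bonhomme, S., and E. Manresa (2015). Grouped patterns of heterogeneity in panel data. *Econometrica* 83, 1147–1184.

Borgs, C., J. Chayes, and B. Pittel (2001). Phase transition and finite-size scaling for the integer partitioning problem. *Random Structures & Algorithms* 19, 247–288.

Dzemski, A., and R. Okui (2021). Convergence rate of estimators of clustered panel models with misclassification. *Economics Letters* 203, 109844.

Dzemski, A., and R. Okui (2024). Confidence set for group membership. *Quantitative Economics* 15, 245–277.

Halász, G. (1977). Estimates for the concentration function of combinatorial number theory and probability. *Periodica Mathematica Hungarica* 8, 197–211.

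Hannan, J. F., and H. Robbins (1955). Asymptotic solutions of the compound decision problem for two completely specified distributions. *Annals of Mathematical Statistics* 26, 37–51.

Impagliazzo, R., L. A. Levin, and M. Luby (1989). Pseudo-random generation from one-way functions. *Proceedings of the 21st ACM Symposium on Theory of Computing*, 12–24.

Lindsay, B. G. (1989). Moment matrices: Applications in mixtures. *Annals of Statistics* 17, 722–740.

Nishi, M., and R. Okui (2026). Inference methods for unit-specific coefficients in panel data models with latent group structure. arXiv:2606.22035; revised December 2026.

Pratt, J. W. (1961). Length of confidence intervals. *Journal of the American Statistical Association* 56, 549–567.

Rudelson, M., and R. Vershynin (2008). The Littlewood–Offord problem and invertibility of random matrices. *Advances in Mathematics* 218, 600–633.

Su, L., Z. Shi, and P. C. B. Phillips (2016). Identifying latent structures in panel data. *Econometrica* 84, 2215–2264.

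Teunissen, P. J. G. (1999). The probability distribution of the GPS baseline for a class of integer ambiguity estimators. *Journal of Geodesy* 73, 275–284.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Transactions on Information Theory* 21, 163–179.

Zhang, C.-H. (2005). Estimation of sums of random variables: Examples and information bounds. *Annals of Statistics* 33, 2022–2041.
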